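# How Sharp Should the Sigmoid Be? Stalling of the Two-Step Algorithm for Mis-classification Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sanabria and Yao minimize an asymmetric mis-classification cost in two steps: a cross-entropy fit, then local descent on the empirical cost with each indicator replaced by a sigmoid of sharpness $L$. A larger $L$ approximates the cost better. We ask what it does to the output. We study linear scores of fixed dimension and scale, with continuous features and a nondegenerate optimum. We allow any descent method obeying an angle condition, including gradient flow and small-step gradient descent. For $n$ patients and $n^{1/3+\varepsilon}\le L\le n/\ln^3 n$, the optimum is surrounded by a ball of radius of order $\sqrt{L/n}$ in which, with high probability, every descent path stalls. If the first step is biased but lands in the basin of the optimum, the excess cost of the output lies between constant multiples of $L/n$ and $L\ln n/n$. If the first step is root-$n$ accurate, stalling protects it: the excess cost has order $L^{-2}$ for $L\le\sqrt n$, and matches that of the first step for $L\ge n^{1/2+\varepsilon}$. For a single threshold and a biased start, we find the exact constant and show that consistency is lost when $L$ has order $n/\ln n$.

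**Keywords:** Binary Classification, Cost Sensitive Learning, Smoothing, Local Minima, First-Passage Percolation.

## 1 Introduction

Sanabria and Yao 2019 consider a hospital that must decide, at admission, which patients receive a measure against infection. A missed infection costs far more than a false alarm. Since the empirical cost is a sum of indicators and is hard to minimize, they proceed as follows:

- Step 1 fits the model by cost-weighted cross-entropy.
- Step 2 starts from that fit and descends on the empirical cost, with $\mathbf 1\{s>0\}$ replaced by $1/(1+e^{-Ls})$.

In their data, Step 2 lowers the training cost by about 9%. Their convergence theorem, however, concerns the global minimizer of the unsmoothed cost, and $L$ is left unspecified. This leaves a basic question: *where does Step 2 stop, and how does the answer depend on $L$?*

### 1.1 What Is Known about Smoothing

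For linear scores, the exact empirical minimizer is a maximum score estimator. Under the regularity conditions of Kim and Pollard 1990, its excess cost has order $n^{-2/3}$. Horowitz 1992 showed that, given more smoothness, the global minimizer of a mildly smoothed cost does better, with order $n^{-4/5}$ when $L\asymp n^{1/5}$.

Guarantees for local methods usually show that the empirical landscape resembles a benign population landscape (e.g., Mei et al. 2018, Feng et al. 2022). Diakonikolas et al. 2020 establish such a population property for the sigmoid loss. It is also known that sampling creates shallow local minima, and algorithms have been designed to escape them (Nguyen and Sanner 2013, Zhang et al. 2017, Jin et al. 2018).

These results do not locate the end of a descent path once the landscape is rough, which here means $L\gg n^{1/3}$. The existence of local minima does not settle the matter, because in two or more dimensions a path can go around them. We know of no earlier lower bound on the cost reachable by descent in this regime.

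### 1.2 The Price of a Sharp Sigmoid

Table 1 summarizes our answer. Sharpening damages the ability of Step 2 to correct a biased fit, and it also keeps Step 2 from spoiling an accurate one. Throughout the two ranges of $L$ shown, the algorithm is polynomially worse than exact minimization in the first case and polynomially better in the second.

Table 1: Excess cost under the assumptions of Section 2. The two kinds of start are defined in Section 3.1. The first two rows are classical.

| Method | Accurate start | Biased start |
|---|---|---|
| Step 1 alone | $O_P(1/n)$ | order 1 |
| Exact minimizer (Kim–Pollard conditions) | order $n^{-2/3}$ | order $n^{-2/3}$ |
| Two steps, $n^{1/3+\varepsilon}\le L\le \sqrt n$ | order $L^{-2}$ | between $L/n$ and $L\ln n/n$ |
| Two steps, $n^{1/2+\varepsilon}\le L\le n/\ln^3n$ | that of Step 1, plus $o_P(1/n)$ | between $L/n$ and $L\ln n/n$ |

### 1.3 Paper Outline and Contributions

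Sections 2 and 3 set up the problem and the algorithms. Section 4 proves the main result, Theorem 1. Its stalling bound holds simultaneously for all starting points and all descent paths, so both steps may use the same data. It also shows that the barrier $L/n$ is of the right order for this class of paths in dimension at least two. Section 5 treats a single threshold, where the logarithm is necessary and the constant can be computed (Theorem 2). Section 6 evaluates that constant, and Section 7 concludes.

The proofs borrow three ideas. Excluding long gradient curves by comparing their loss of potential with the oscillation of a random field follows Nazarov et al. 2007. The binary-tree renormalization is of the kind used by Sznitman 2010 and Ráth 2015. The one-dimensional calculation is a relative of the extreme-value laws of Bickel and Rosenblatt 1973 and Erdős and Rényi 1970.

## 2 The Smoothed Mis-classification Problem

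A patient has infection status $Y\in\{0,1\}$ and features $(U,V)\in\mathbb R\times\mathbb R^d$, where the first coordinate of $V$ is the constant 1. The scheme $\theta\in\mathbb R^d$ treats the patient when $U+\theta\cdot V>0$. A false alarm costs $K_0>0$ and a missed infection costs $K_1>0$. With $\xi:=K_0(1-Y)-K_1Y$, the expected cost is

$$\mathcal C(\theta)=\mathsf E\big[K_1Y+\xi\,\mathbf 1\{U+\theta\cdot V>0\}\big].\tag{1}$$

Given $n$ i.i.d. patients and $\psi(s):=1/(1+e^{-s})$, the smoothed data-driven cost is

$$\hat{\mathcal C}_L(\theta)=\frac1n\sum_{i=1}^n\Big[K_1Y_i+\xi_i\,\psi\big(L(U_i+\theta\cdot V_i)\big)\Big].\tag{2}$$

Sanabria and Yao apply the sigmoid to a fitted probability minus a threshold, and leave the scale of the score free. We apply it to the score and fix the coefficient of $U$ at one, as in Horowitz 1992. Without a normalization, rescaling the score would itself change the sharpness.

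Write $|\cdot|$ for the Euclidean or operator norm and $\|\cdot\|$ for the maximum norm. We assume the following, for a constant $B$, a compact set $\Theta$ and an interior point $\theta^*$ of $\Theta$.

- **(A1)** $|V|\le B$, and $\mathsf P(|v\cdot V|\le x)\le Bx$ for all unit vectors $v$ and all $x>0$.
- **(A2)** Given $(V,Y)$, the feature $U$ has a continuously differentiable density $f(\cdot\mid V,Y)$ with $f,|f'|\le B$. The density of $U$ given $V$ is at least $1/B$ at $-\theta^*\cdot V$.
- **(A3)** $\theta^*$ is the only minimizer and the only stationary point of $\mathcal C$ in $\Theta$, and $H:=\nabla^2\mathcal C(\theta^*)$ is positive definite.

Condition (A1) holds if $d=1$, or if the nonconstant coordinates of $V$ are bounded and have a bounded joint density. By (A1) and (A2), $\mathcal C$ has a bounded continuous Hessian. By (A3), the *excess cost* $\mathcal E(\theta):=\mathcal C(\theta)-\mathcal C(\theta^*)$ satisfies

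$$\mathcal E(\theta)\asymp|\theta-\theta^*|^2,\qquad |\nabla\mathcal C(\theta)|\asymp|\theta-\theta^*|\qquad(\theta\in\Theta).\tag{3}$$

## 3 Algorithms and Their Outputs

### 3.1 Step 1: The Starting Point

Step 1 supplies a data-dependent point $\theta_1$. We call it

- *accurate* if $\theta_1-\theta^*=O_P(n^{-1/2})$;
- *biased* if it converges in probability to some $\theta_0\in\Theta$ with $\theta_0\ne\theta^*$ and $\mathcal C(\theta_0)<\min_{\partial\Theta}\mathcal C$.

Nothing else about Step 1 is used. If the logit model is correct, cost weighting shifts the log-odds by $\ln(K_1/K_0)$, so the population fit cut at probability $1/2$ is the optimal rule. When $U$ has a positive coefficient and finite variance, standard M-estimation then gives an accurate start. If the logit model is wrong, the fit generally converges to another point.

### 3.2 Step 2: Descent Paths

Fix $\gamma\in(0,1]$. A *descent path* is a locally absolutely continuous curve $\theta(s)$ such that, for almost every $s$,

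$$\nabla\hat{\mathcal C}_L(\theta(s))\cdot\dot\theta(s)\le-\gamma\,|\nabla\hat{\mathcal C}_L(\theta(s))|\,|\dot\theta(s)|.\tag{4}$$

This is the usual angle condition (see Absil et al. 2005). Gradient flow satisfies it with $\gamma=1$. Gradient descent, interpolated linearly, satisfies it with $\gamma=1/2$ if the step size times the Lipschitz constant of the gradient is at most $1/2$. Indeed, the gradient then changes by at most half its norm during a step.

An *output* $\hat\theta$ is any stationary point of $\hat{\mathcal C}_L$ in the closure of a descent path from $\theta_1$. For gradient flow and for such fixed-step gradient descent, every limit point of a bounded trajectory is an output.

### 3.3 Searching over Segments

When $d=1$, the scheme treats a patient if $U>\rho:=-\theta$. For this case Sanabria and Yao (Section 3.1) also give a discrete search. Cut the line into segments of length $1/M$, and raise $\rho$ one segment at a time. Stop at the first segment whose counts $n_0,n_1$ of healthy and infected patients satisfy $K_0n_0-K_1n_1<0$. They note that the result may be only locally optimal. Section 5 determines its cost.

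## 4 Stalling and Rate of Convergence

Put

$$\ell:=\ln n,\qquad m:=n/L,\qquad N:=\sqrt{L^3/n},$$

and assume, for a fixed $\varepsilon>0$, that

$$n^{1/3+\varepsilon}\le L\le n/\ell^3.\tag{5}$$

Constants $c,C>0$ depend only on the model and on $\gamma$, and may change from line to line. All statements are for large $n$, and "w.h.p." means with probability tending to one.

The plan is to show that a descent path must lose cost in proportion to the distance it travels, whereas near $\theta^*$ there is not that much cost to lose.

### 4.1 Rescaling and the Upper Bound

In this subsection the upper limit in (5) may be relaxed to $n/\ell$. Let $z:=L(\theta-\theta^*)$ and $S:=L(U+\theta^*\cdot V)$, and define

$$F(z):=\frac1{\sqrt m}\sum_{i=1}^n\xi_i\,\psi(S_i+z\cdot V_i),\qquad \tilde F:=F-\mathsf EF.$$

Up to an additive constant, $F$ is a positive multiple of $\hat{\mathcal C}_L$, so the two have the same descent paths. Distance $\sqrt{L/n}$ in $\theta$ is distance $N$ in $z$.

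We have $\nabla\mathcal C(\theta)=\mathsf E[\xi Vf(-\theta\cdot V\mid V,Y)]$ and

$$\nabla\mathsf EF(z)=\sqrt m\;\mathsf E\Big[\xi V\int\psi'(s)\,f(s/L-\theta\cdot V\mid V,Y)\,ds\Big].$$

Since $|f'|\le B$ and $\sqrt m/L=1/N$, it follows that

$$\nabla\mathsf EF(z)=\sqrt m\,\nabla\mathcal C(\theta)+O(1/N),\qquad|\nabla^2\mathsf EF|\le C/N.\tag{6}$$

In particular $|\nabla \mathsf EF(z)|\le C(1+|z|)/N$, and $N\nabla\mathsf EF(z)=Hz+o(|z|)$ when $1\ll|z|\ll L$.

Let $\omega_z:=e^{-|S+z\cdot V|}$. For each $j\ge1$ we have $|\psi^{(j)}(S+z\cdot V)|\le C_j\omega_z$. Given $V$, the density of $S$ is at most $B/L$. Also, $\int e^{-|s|-|s+a|}ds\le2e^{-|a|/2}$. Using (A1) for the last inequality, we get

$$L\,\mathsf E\omega_z^2\le L\,\mathsf E\omega_z\le C,\qquad L\,\mathsf E[\omega_z\omega_{z'}]\le C\,\mathsf Ee^{-|(z-z')\cdot V|/2}\le\frac C{|z-z'|}.\tag{7}$$

Thus each first or second partial derivative of $\tilde F$ has variance $O(1)$ and summands of size $O(m^{-1/2})$. Apply Bernstein's inequality on a grid of mesh $n^{-2}$, and interpolate using the deterministic bound $O(n)$ on the next derivatives. This gives, w.h.p.,

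$$|\nabla\tilde F(z)|+|\nabla^2\tilde F(z)|\le C\sqrt\ell\qquad\text{for all }|z|\le n.\tag{8}$$

By (3), (6) and (8), w.h.p. every stationary point of $\hat{\mathcal C}_L$ in $\Theta$ satisfies

$$|z|\le CN\sqrt\ell,\qquad\text{and hence}\qquad\mathcal E(\theta)\le CL\ell/n.\tag{9}$$

Hoeffding's inequality on a fine grid also gives $\sup_\Theta|\hat{\mathcal C}_L-\mathcal C|\to0$ in probability, whenever $L\to\infty$ with $L\le n$. So w.h.p. no descent path from a biased start leaves $\Theta$, and (9) applies to every output.

### 4.2 The Gradient at Spread Points

Let $b\ge16$ be a large integer depending only on the model. Call $z_1,\dots,z_k$ *spread* if

$$k\le2\ell,\qquad\|z_i\|\le 2L/\sqrt\ell,\qquad\sum_{j\ne i}\frac1{|z_i-z_j|}\le\frac4b\quad\text{for every }i.$$

We need two estimates for spread points, both with constants exponential in $k$.

**The gradient is rarely small at all the points.** The vector $(\nabla F(z_j))_{j\le k}$ is a sum of $n$ independent copies of

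$$W:=m^{-1/2}\xi\,\big(\psi'(S+z_j\cdot V)V\big)_{j\le k}\in\mathbb R^{dk}.$$

For $t=(t_1,\dots,t_k)\in\mathbb R^{dk}$,

$$n\,\mathsf E(t\cdot W)^2\ge\min(K_0,K_1)^2\,L\,\mathsf E\Big(\sum_j\psi'(S+z_j\cdot V)\,t_j\cdot V\Big)^2.$$

Expand the square. By (A2), the density of $S$ given $V$ is at least $1/(2BL)$ on $|s|\le L/(2B^2)$. By (A1), $\mathsf E(t_j\cdot V)^2\ge c|t_j|^2$. Since $|z_j|=o(L)$, the diagonal terms contribute at least $c|t|^2$.

By (7) and $2|t_i||t_j|\le|t_i|^2+|t_j|^2$, the other terms contribute at most $C|t|^2/b$ in absolute value. Moreover, $n(\mathsf E\,t\cdot W)^2\le Ck|t|^2/L=o(|t|^2)$. For $b$ large, therefore,

$$n\,\mathsf{Var}(t\cdot W)\ge c|t|^2.$$

We now use the smoothing method of Esseen 1966. Fix $r>0$. If $\|t\|\le1/r$, then $|t\cdot W|\le Ck/(r\sqrt m)\le1/2$, because $m\ge\ell^3$. With $W'$ an independent copy of $W$,

$$|\mathsf Ee^{\mathrm it\cdot W}|^2=\mathsf E\cos\big(t\cdot(W-W')\big)\le1-\tfrac23\mathsf{Var}(t\cdot W).$$

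So the characteristic function of the sum has modulus at most $e^{-c|t|^2}$ on this cube.

Average that characteristic function against the product of triangular densities on $[-1/r,1/r]$. This density is at most $r^{dk}$. Its Fourier transform is nonnegative, and is at least $0.9^{dk}$ on $[-r,r]^{dk}$. Since $\int e^{-c|t|^2}dt=C^{dk}$, we obtain

$$\mathsf P\big(|\nabla F(z_j)|\le r\text{ for all }j\big)\le(Cr)^{dk}.\tag{10}$$

Here $C$ does not depend on $r$, although the required size of $n$ does.

**The derivatives are rarely large near all the points.** A *site* is a point $x\in\mathbb Z^d$ with $\|x\|\le L/\sqrt\ell$. Put

$$Q_x:=x+[-2,2]^d,\qquad D_x:=\sup_{Q_x}\big(|\nabla\tilde F|+|\nabla^2\tilde F|\big).$$

The fundamental theorem of calculus, applied in each coordinate, gives

$$D_x\le C\sum_{1\le|\beta|\le d+2}\int_{Q_0}|\partial^\beta\tilde F(x+y)|\,dy.$$

Let $x_1,\dots,x_k$ be spread sites, and fix $\beta$, $y$ and a choice of signs. By (7), the sum $\sum_j\pm\partial^\beta\tilde F(x_j+y)$ has variance at most $Ck$. Its $n$ independent centered summands have size $O(k/\sqrt m)=o(1)$. Its moment generating function at any fixed $s$ is therefore at most $e^{Cs^2k}$. Summing over the $2^k$ choices of signs, and applying Jensen's inequality to the average over $(\beta,y)$, yields

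$$\mathsf E\exp\Big(\sum_jD_{x_j}\Big)\le C^k.\tag{11}$$

### 4.3 Bad Sites Are Sparse

For constants $A\ge1$ and $\delta\in(0,1)$ to be chosen, call a site $x$ *good* if $D_x\le A$ and $|\nabla F|>\delta$ on the boundary $\partial Q_x$. Otherwise call it *bad*. By (6), $D_x\le A$ implies $|\nabla^2F|\le A+1$ on $Q_x$.

From here to the end of Section 4.5, distances and diameters are in the maximum norm unless stated otherwise. Define

$$R_0:=b,\qquad R_{j+1}:=b(j+1)^2R_j,$$

and choose $J$ with $\ell\le2^J<2\ell$. Then $R_j\ge16^{j+1}$ and $\ln R_j=O(j\ln j)$ as $j\to\infty$. Hence $R_J=n^{o(1)}=o(N)$.

A *0-cluster* is a single site. A *$(j+1)$-cluster* is a set of diameter at most $3R_{j+1}$ that is the union of two $j$-clusters at distance at least $R_j$ from each other. A $j$-cluster has $2^j$ sites, and is *bad* if all of them are bad.

Let $u_j$ be the largest number of $j$-clusters containing a given site. Then $u_{j+1}\le(7R_{j+1})^du_j^2$. Since $\sum_j2^{-j}\ln(7R_j)<\infty$, we have $u_j\le C_1^{2^j}$, where $C_1$ does not depend on $A$ or $\delta$.

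For a site $x$ of a cluster, summing over the other sites $x'$ of that cluster gives

$$\sum_{x'}\frac1{\|x-x'\|}\le\sum_{i\ge0}\frac{2^i}{R_i}\le\frac2b.$$

Moving each site within its cube at most halves these distances. So for $j\le J$, any points chosen from distinct cubes of a $j$-cluster are spread.

Take such a cluster, with $k$ sites, and a subset of $k'$ of them. There are two ways for a site to be bad.

- By (11), the probability that $D_x>A$ at all $k'$ sites is at most $(Ce^{-A})^{k'}$.
- Suppose all $k'$ sites are bad but have $D_x\le A$. Each $\partial Q_x$ has a fixed Euclidean $\delta$-net of at most $C\delta^{1-d}$ points, and $|\nabla F|\le(A+2)\delta$ at one of them. By (10), this has probability at most $\big(C\delta^{1-d}(A+2)^d\delta^d\big)^{k'}=\big(C(A+2)^d\delta\big)^{k'}$.

The gain of one power of $\delta$ is the reason for testing the gradient only on the boundaries of the cubes.

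Let $q:=\max\{Ce^{-A},C(A+2)^d\delta\}$. We can make $q$ as small as we like by choosing first $A$ and then $\delta$. In a bad cluster at least half of the sites are bad in the same way, so the cluster is bad with probability at most $2^{k+1}q^{k/2}$. Fix $A$ and $\delta$ with $4C_1\sqrt q\le e^{-(d+3)}$. Then, for every site $x$ and every $j\le J$,

$$\mathsf P(x\text{ belongs to a bad }j\text{-cluster})\le e^{-(d+3)2^j}.\tag{12}$$

There are at most $n^d$ sites, so w.h.p. there is no bad $J$-cluster.

### 4.4 Descent Paths Are Short

The *weight* of a path is $\int|\nabla F|$, taken with respect to arc length. By (4), $F$ falls along a descent path by at least $\gamma$ times its weight. Put $\tau:=\delta^2/(4A+4)$.

We first prove a deterministic claim. *Let $j\le J$ and $\|z_0\|\le N$, and suppose that no bad $j$-cluster is contained in the ball of radius $R_j+1$ about $z_0$. Then every path from $z_0$ that reaches distance $R_j$ has weight at least*

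$$\frac{\tau R_j}b\prod_{i=1}^{j}\Big(1-\frac4{bi^2}\Big)\ge\frac{\tau R_j}{2b}.\tag{13}$$

The induction below moves the starting point by less than $2R_J$ in total, so all lattice points involved are sites.

For $j=0$, the site $x$ nearest to $z_0$ is good, and the path reaches $\partial Q_x$. On the last $\delta/(2A+2)$ of arc length before it first does so, we have $|\nabla F|\ge\delta/2$. This gives weight at least $\tau$.

To pass from $j$ to $j+1$, let $p:=b(j+1)^2$, and let $z_i$ be the first point of the path at distance $iR_j$ from $z_0$. For $0\le i<p$, the piece from $z_i$ to $z_{i+1}$ reaches distance $R_j$ from $z_i$. The ball of radius $R_j+1$ about $z_i$ lies in the ball of radius $R_{j+1}+1$ about $z_0$.

Two of these smaller balls with $|i-i'|\ge4$ are at least $R_j$ apart. They cannot both contain a bad $j$-cluster, since the union would be a bad $(j+1)$-cluster. The induction hypothesis therefore applies to at least $p-4$ pieces, which proves (13).

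Next we bound the amount by which $F$ can fall. Let $c_1\le1/2$ be a small constant. Fix a site $x$ with $\|x\|\le c_1N$, and let $R:=R_j$ with $j\le J$.

For a site $y$ within $3R$ of $x$, the variance of $F(y)-F(x)$ is at most $CR$, because $\int(\psi(s+a)-\psi(s))^2ds\le|a|$. By Bernstein's inequality, (11) and (12), outside an event of probability at most

$$(7R)^d\big(Ce^{-c\sqrt R}+e^{-(d+3)2^j}\big),\tag{14}$$

every such $y$ satisfies $|\tilde F(y)-\tilde F(x)|\le R^{3/4}$ and $D_y\le R^{3/4}$, and belongs to no bad $j$-cluster.

When these properties hold, (6) shows that the oscillation of $F$ within distance $3R$ of $x$ is at most

$$CR^{3/4}+Cc_1R.$$

This is less than $\gamma\tau R/(2b)$ if $c_1$ is small and $j\ge j_0$, for a constant $j_0$. By (13), no descent path starting within $R$ of $x$ can then reach distance $R$ from its start. Enlarging $j_0$ to simplify (14), we conclude that for $j_0\le j\le J$,

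$$\mathsf P\big(\text{some descent path starts within }R_j\text{ of }x\text{ and reaches distance }R_j\text{ from its start}\big)\le e^{-(d+2)2^j}.\tag{15}$$

Take $j=J$ and sum over the sites $x$. Put $\nu_n:=\exp((\ln\ln n)^2)$, which exceeds $\sqrt dR_J$ and is $n^{o(1)}$. In the original coordinates we obtain that, w.h.p., every descent path satisfies

$$|\theta(0)-\theta^*|\le\tfrac12c_1\sqrt{L/n}\quad\Longrightarrow\quad\sup_s|\theta(s)-\theta(0)|\le\nu_n/L.\tag{16}$$

### 4.5 Detours in Two or More Dimensions

We now show that the radius in (16) has the right order when $d\ge2$. Let $h$ be the ratio of the smallest to the largest eigenvalue of $H$, and suppose $\gamma\le h/2$.

Call $z\neq0$ *calm* if $|N\nabla F(z)-Hz|\le h|Hz|/8$. Since $z\cdot Hz\ge h|z||Hz|$, at a calm point every unit velocity within Euclidean distance $h/8$ of $-z/|z|$ satisfies (4).

Work on the event that (8) holds and there is no bad $J$-cluster. Let $T:=C_2N\sqrt\ell$, which is $O(L/\ell)$. For large constants $C_2$ and $C_3$, (6) shows that the following points are calm:

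- every $z$ with $T\le|z|\le4T$;
- every $z$ with $C_3N\le|z|\le T$ whose nearest site is good.

By (9), gradient flow from a biased start w.h.p. reaches a point $3Te$ with $|e|=1$. Choose a unit vector $e'$ orthogonal to $e$, and consider the curve $\zeta(s):=se+g(s)e'$. We will construct $g$ with

$$g(3T)=0,\qquad|g|\le R_J,\qquad|g'|\le h/16,$$

such that $\zeta$ keeps distance at least $R_0$ from every bad site $x$ with $|x|\le2T$. Following $\zeta$ from $s=3T$ down to $s=C_3N$ is then a descent path. It ends at a point where

$$\mathcal E(\theta)\le CL/n.\tag{17}$$

In the construction, only sites with $|x|\le2T$ are considered. We arrange, for $j=J,J-1,\dots,0$ in turn, that the curve keeps distance at least $R_j$ from all bad $j$-clusters. For $j=J$, take $g=0$.

Suppose the property holds for $j+1$, and consider the bad $j$-clusters within distance $R_{j+1}/2$ of the curve. Two of them at a distance in $[R_j,2R_{j+1}]$ would form a bad $(j+1)$-cluster too close to the curve. They therefore fall into groups of diameter at most $7R_j$, with different groups more than $2R_{j+1}$ apart.

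For each group closer than $R_j$ to the curve, choose $s_i$ such that $\zeta(s_i)$ is within $R_j$ of it. The $s_i$ are at least $R_{j+1}$ apart. Add to $g$ a trapezoid that equals $20\sqrt dR_j$ for $|s-s_i|\le R_{j+1}/4$ and vanishes for $|s-s_i|\ge R_{j+1}/2$.

The group lies within Euclidean distance $8\sqrt dR_j$ of the old point $\zeta(s_i)$. The new curve keeps Euclidean distance at least $9\sqrt dR_j$ from that point: use the $e$-coordinate when $|s-s_i|\ge9\sqrt dR_j$, and the $e'$-coordinate otherwise. So the group is avoided.

No new obstacle is met. A bad $j$-cluster within $R_j$ of a moved point is within $R_{j+1}/2$ of the old curve and within $2R_{j+1}$ of the group, so it belongs to the group. This gives the property for $j$.

The slopes added over all levels total at most $\sum_j80\sqrt d/(b(j+1)^2)$, which is at most $h/16$ for large $b$. The heights total at most $R_J$, and no trapezoid reaches $s=3T$. This completes the construction.

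### 4.6 The Output of the Algorithm

*Biased start.* W.h.p. the path starts outside the ball in (16). If it ever reaches that ball, it moves at most $\nu_n/L=o(\sqrt{L/n})$ afterwards. By (3), $\mathcal E\ge cL/n$ along the whole path. The upper bound at the output is (9).

*Accurate start, $L\le\sqrt n$.* Here $L(\theta_1-\theta^*)=O_P(1)$. Applying (15) with $x=0$ and a large fixed $j$ gives $L(\hat\theta-\theta^*)=O_P(1)$.

Conversely, a stationary point with $|z|\le\alpha<1$ forces $|\nabla F(0)|\le(D_0+1)\alpha$. By (10), this has probability at most

$$\mathsf P(D_0+1>\alpha^{-1/2})+(C\sqrt\alpha)^d.$$

By (11), this bound tends to zero with $\alpha$, uniformly in $n$. So $1/(L|\hat\theta-\theta^*|)=O_P(1)$ as well.

*Accurate start, $L\ge n^{1/2+\varepsilon}$.* W.h.p. $\theta_1$ lies in the ball in (16), so $\hat\theta-\theta_1=o_P(n^{-1/2})$. The gradient of $\mathcal C$ between these points is $O_P(n^{-1/2})$, so their costs differ by $o_P(1/n)$.

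We have proved the following theorem.

**Theorem 1** *Assume (A1)–(A3), fix $\gamma\in(0,1]$ and $\varepsilon>0$, and let $n^{1/3+\varepsilon}\le L\le n/\ln^3n$. There are constants $c,C>0$ such that:*

*(i) W.h.p., every descent path that starts within $c\sqrt{L/n}$ of $\theta^*$ stays within $\exp((\ln\ln n)^2)/L$ of its starting point.*

*(ii) From a biased start, w.h.p., every point of every descent path has excess cost at least $cL/n$, and every output satisfies*

$$c\,\frac Ln\le\mathcal E(\hat\theta)\le C\,\frac{L\ln n}n.$$

*(iii) If $d\ge2$ and $\gamma\le\lambda_{\min}(H)/(2\lambda_{\max}(H))$, then w.h.p. some descent path from a biased start reaches excess cost at most $CL/n$.*

*(iv) From an accurate start, if $L\le\sqrt n$, then $L^2\mathcal E(\hat\theta)$ and its reciprocal are both $O_P(1)$. If instead $L\ge n^{1/2+\varepsilon}$, then $\mathcal E(\hat\theta)=\mathcal E(\theta_1)+o_P(1/n)=O_P(1/n)$.*

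## 5 A Single Threshold

On a line there are no detours, and one place with the wrong slope stops the algorithm. Let $d=1$, let $\Theta$ be an interval, and put $\rho^*:=-\theta^*$. Write $f$ for the density of $U$, and $\eta(u):=\mathsf P(Y=1\mid U=u)$. Then

$$\mathcal C'(\theta)=f(-\theta)\big[K_0-(K_0+K_1)\eta(-\theta)\big].$$

Hence $\eta(\rho^*)=K_0/(K_0+K_1)$, which gives $\mathsf E[\xi^2\mid U=\rho^*]=K_0K_1$.

Let $\lambda$ be the slope of the true log-odds $\ln(\eta/(1-\eta))$ at $\rho^*$, and let $\sigma^2$ be the limit of $\mathsf{Var}\,F'(z)$ for $|z|=o(L)$. Since $\int(\psi')^2=1/6$,

$$H=\frac{f(\rho^*)K_0K_1\lambda}{K_0+K_1},\qquad\sigma^2=\frac{f(\rho^*)K_0K_1}6.\tag{18}$$

We use the Gärtner–Ellis lower bound (Dembo and Zeitouni 1998, Theorem 2.3.6). Suppose $v_n\to\infty$ and $v_n^{-1}\ln\mathsf Ee^{sv_nX_n}$ converges for all real $s$ to a finite differentiable function $\Lambda(s)$. Then, for every open set $O$,

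$$\liminf v_n^{-1}\ln\mathsf P(X_n\in O)\ge-\inf_O\Lambda^*,$$

where $\Lambda^*$ is the Legendre transform of $\Lambda$.

### 5.1 The Exact Constant

Let $L\ge n^{1/3+\varepsilon}$ and $L=o(n/\ell)$. Then $\ln N\asymp\ell$. Put

$$a:=\sqrt{\ln N},\qquad z_*:=\sqrt2\,\sigma aN/H,$$

and fix $\alpha\in(0,1/4)$. We treat a biased start to the left of $\theta^*$; the other case is symmetric.

**The path does not stop early.** By (9), only the range $|z|\le CN\sqrt\ell$ matters. A grid of mesh $1/\ell$ there has $N^{1+o(1)}$ points. Since $a/\sqrt m\to0$, Bernstein's inequality gives, at each grid point,

$$\mathsf P\big(|\tilde F'(z)|>(1+\alpha/2)\sqrt2\,\sigma a\big)\le N^{-(1+\alpha/2)^2+o(1)}.$$

By (8), $\tilde F'$ changes by $o(1)$ between grid points. By (6), $|\mathsf EF'(z)|\ge(1+\alpha-o(1))\sqrt2\,\sigma a$ for $|z|\ge(1+\alpha)z_*$. So w.h.p. every stationary point in $\Theta$ has $|z|<(1+\alpha)z_*$.

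**The path does not stop late.** Choose $N^{1+o(1)}$ points, spaced $\ell^2$ apart, in $[-(1-\alpha)z_*,-(1-2\alpha)z_*]$. Let $G(z)$ be the part of the sum $F'(z)$ contributed by patients with $|S_i+z|<\ell^2/2$. Then $|G-F'|\le Cne^{-\ell^2/2}=o(1)$.

Temporarily let the sample size be Poisson with mean $n$. The values of $G$ at the chosen points are then independent. Along any sequence with $z/z_*\to-x$, a Taylor expansion of the Poisson exponential formula gives

$$a^{-2}\ln\mathsf Ee^{saG(z)}\longrightarrow-\sqrt2\,\sigma xs+\tfrac12\sigma^2s^2.$$

Apply the Gärtner–Ellis bound to $G(z)/a$ with $O=(y,\infty)$, and let $y\downarrow0$. This gives $\mathsf P(G(z)>1)\ge N^{-x^2-o(1)}$. By a subsequence argument, the probability is at least $N^{-(1-\alpha)^2-o(1)}$ uniformly over the chosen points.

The probability that $G\le1$ at all of them is therefore at most $\exp(-N^\alpha)$. Conditioning the sample size to equal $n$ multiplies this bound by at most $e\sqrt n$.

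Thus, w.h.p., $F'>0$ near one of the chosen points. A descent path cannot cross that neighborhood from left to right. Since $\alpha$ is arbitrary, $L|\hat\theta-\theta^*|/z_*\to1$ in probability. By (18),

$$\mathcal E(\hat\theta)=(1+o_P(1))\frac{Hz_*^2}{2L^2}=(1+o_P(1))\,\frac{K_0+K_1}{12\lambda}\,\frac Ln\,\ln\frac{L^3}n.\tag{19}$$

For the search of Section 3.3, put $L=M$. The statistic $(K_0n_0-K_1n_1)/\sqrt m$ of a segment is $F'$ with $\psi'$ replaced by the indicator of a unit interval. Its mean obeys the first formula in (6), and its limiting variance near $\rho^*$ is $6\sigma^2$. The Bernstein bounds in (8) and above, and the Poisson argument, apply directly to the segments, with no interpolation or truncation. They give (19) multiplied by six.

### 5.2 Loss of Consistency

Now let $L\ell/n\to\kappa\in(0,\infty)$, so that $m\sim\ell/\kappa$. Consider points $\theta=-\rho$ with $f(\rho)>0$ and $0<\eta(\rho)<1$, and define

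$$\Lambda_\theta(s):=f(\rho)\int\Big[(1-\eta(\rho))e^{sK_0\psi'(u)}+\eta(\rho)e^{-sK_1\psi'(u)}-1\Big]du,\qquad I(\theta):=-\min_s\Lambda_\theta(s).\tag{20}$$

The function $\Lambda_\theta$ grows superlinearly in both directions, locally uniformly in $\theta$. So $\Lambda_\theta^*$ is finite and continuous, and $I$ is continuous. Also $I(\theta^*)=0$, since $\Lambda'_{\theta^*}(0)=\mathcal C'(\theta^*)=0$.

Suppose $I(\theta)<\kappa$. Choose $n^{1-o(1)}$ points within $1/\ell$ of $\theta$, spaced $\ell^2/L$ apart, and define $G$ at each as before. In the Poisson sample,

$$m^{-1}\ln\mathsf Ee^{s\sqrt mG}\longrightarrow\Lambda_\theta(s)$$

uniformly over these points. By the Gärtner–Ellis bound, each of the events $G>1$ and $G<-1$ has probability at least $n^{-I(\theta)/\kappa-o(1)}$.

Independence and the same conditioning show that, w.h.p., the slope takes both signs within $1/\ell$ of $\theta$. No descent path crosses this neighborhood in either direction.

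Such points $\theta$ always exist strictly between $\theta_0$ and $\theta^*$. If $I(\theta_0)<\kappa$, they also exist arbitrarily close to $\theta_0$ on both sides. Together with Section 5.1, this proves our second theorem.

**Theorem 2** *Assume (A1)–(A3), with $d=1$ and $\Theta$ an interval, and let the start be biased.*

*(i) If $L\ge n^{1/3+\varepsilon}$ and $L=o(n/\ln n)$, every output satisfies (19). In particular, the logarithm in Theorem 1(ii) cannot be removed in general.*

*(ii) If $M\ge n^{1/3+\varepsilon}$ and $M=o(n/\ln n)$, the segment search started at a fixed $\rho_0<\rho^*$ with $-\rho_0\in\Theta$ has excess cost*

$$(1+o_P(1))\,\frac{K_0+K_1}{2\lambda}\,\frac Mn\,\ln\frac{M^3}n.$$

*(iii) If $L\ln n/n\to\kappa\in(0,\infty)$, then w.h.p. $\mathcal E(\hat\theta)$ exceeds a positive constant. If moreover $I(\theta_0)$ is defined by (20) and is less than $\kappa$, then $\hat\theta\to\theta_0$ in probability.*

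## 6 Numerical Illustration

The case study of Sanabria and Yao has $K_0=16$ and $K_1=0.69\times896-16=602.24$ dollars, with $n=250{,}000$. Table 2 evaluates the leading term of (19) at these values, taking $U$ to be the true log-odds, so that $\lambda=1$.

Table 2: Leading term of the excess cost, in dollars per patient.

| $L$ | 200 | 500 | 1,000 |
|---|---|---|---|
| Leading term of (19) | 0.14 | 0.64 | 1.71 |

For comparison, the training gain they report from Step 2 at this sample size is 0.60 dollars per patient. The table indicates scale only. It is not a simulation, lower-order terms may be substantial, and their recorded features are discrete. It suggests that the choice of $L$ can matter as much as the decision to run Step 2.

## 7 Concluding Remarks

Under our assumptions, a sigmoid sharper than $n^{1/3+\varepsilon}$ does not make the two-step algorithm behave like exact minimization. Descent stalls in a ball of radius of order $\sqrt{L/n}$ about the optimum. A biased start cannot penetrate this ball, and an accurate start barely moves inside it. The choice $L=\sqrt n$, for example, gives excess cost $O_P(1/n)$ from an accurate start and $O_P(n^{-1/2}\ln n)$ from a biased one.

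Two questions remain. First, for $d\ge2$ we have not determined where gradient flow itself falls between $L/n$ and $L\ln n/n$, since the path in Section 4.5 plans its detours in advance. Second, our lower bounds rely on the angle condition, a fixed scale and continuous features. Large steps, injected noise and a sharpness that changes during the run are not covered, and may allow the barrier to be crossed.
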